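\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,stmaryrd,geometry,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\PL}{\Phi_{\mathsf{PL}}}
\newcommand{\conwon}{\mathsf{ConWON}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}

\title{A complete logic for the schemata of\\ conditional weak ontic necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Ju's logic for conditional weak ontic necessity, the antecedent of a conditional updates a context of defaults. Ju's completeness theorem concerns single formulas with propositional antecedents, and it needs a correction. Taking contexts to be finite sequences of defaults, we correct it and strengthen it in two ways. Firstly, we give a finite complete system for formulas with arbitrary antecedents. Secondly, we axiomatize all valid \emph{schemata}, which may contain both variables for propositional formulas and variables for arbitrary formulas. This system has finitely many axioms and a naming rule, applied under prefixes of any length. We show that modus ponens, substitution, necessitation and replacement do not suffice with any set of valid axioms of bounded depth, even if naming is allowed under prefixes of bounded length. Schemata with only the second kind of variable do have a finite axiomatization without naming. All three validity problems are coNP-complete.

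\medskip
\noindent\textbf{Keywords:} Conditional weak ontic necessity; Context update; Schematic validity; Completeness; Finite axiomatizability
\end{abstract}

\section{Introduction}

\subsection{Conditional weak ontic necessity}

The word ``should'' can report what is to be expected, whether or not it has happened \cite{Copley,Yalcin}. It often does so under a supposition:
\begin{quote}
(1) \emph{If the train left on time, Ann \textbf{should} be in Paris by now.}
\end{quote}
Ju \cite{Ju} formalizes such sentences as $[\alpha]\phi$. The antecedent $\alpha$ becomes the most important default of a context, and $\phi$ is evaluated at the states that the new context expects. The main theorem of \cite{Ju} states that a system $\conwon$ is sound and complete for this semantics. Related necessities are studied in branching time in \cite{JuBT,JuSH}.

In \cite{Ju}, an antecedent cannot contain a modality. This excludes sentences such as the following:
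\begin{quote}
(2) \emph{If Ann \textbf{should} be in Paris by now but is not, her host \textbf{should} be worried.}
\end{quote}

\subsection{Formulas and schemata}

Logics of update are usually not closed under uniform substitution. Their laws are therefore written with two kinds of variables, one for propositional formulas and one for arbitrary formulas. The axioms of \cite{Ju} are an example. An ordinary completeness theorem gives each instance of a valid law a derivation of its own. It does not say that the law itself can be derived.

For public announcement logic, van Benthem \cite{vBopen} raised the problem of describing the laws that survive all substitutions, called the \emph{substitution core}. Holliday, Hoshi and Icard axiomatized it for infinitely many agents \cite{HHI12} and proved decidability results \cite{HHI13}. We know of no corresponding work on Ju's conditional.

\subsection{Our work}

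We use the semantics that \cite{Ju} adopts for its technical results, in which a context is a finite sequence of defaults. We put no restriction on antecedents, and we prove the following.
\begin{itemize}
\item The valid formulas have a finite axiomatization, and so does the substitution core. The valid schemata with both kinds of variables are axiomatized by finitely many axioms once a naming rule is added (Theorem~\ref{thm:main}).
\item The last set cannot be generated from axioms of bounded depth by modus ponens, substitution, necessitation, replacement, and naming under prefixes of bounded length (Theorem~\ref{thm:limit}).
\item All three sets are coNP-complete (Theorem~\ref{thm:conp}).
\end{itemize}
The proofs do not depend on the completeness theorem of \cite{Ju}, which is not correct as stated (Fact~\ref{fact:ju}).

Section~\ref{sec:approach} explains the ideas informally. Section~\ref{sec:theory} gives the definitions and results, Section~\ref{sec:comp} relates them to earlier work, and Section~\ref{sec:end} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

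\section{Our approach to schemata}\label{sec:approach}

A propositional formula expresses the same proposition in every context. A formula containing ``should'' need not do so.

\begin{example}
Let $p$ say that Ann is late, and suppose that this is possible but unexpected. Let $\phi$ say that Ann is late although it is not the case that she should be. Once $\phi$ is supposed, Ann is expected to be late, and $\phi$ is no longer true anywhere. So $[\phi]\phi$ is false, although $[p]p$ is valid.
\end{example}

We accordingly let a variable for arbitrary formulas express a proposition that depends on the context. Two difficulties follow.

Firstly, different series of suppositions can produce the same context, and the variable must then express the same proposition after both. Three axioms will account for all the coincidences that cannot be avoided.

Secondly, a supposition ties all the states that violate it, and the tie lasts as long as later suppositions keep those states. This constrains what \emph{any} proposition can distinguish many steps later. To derive such constraints, we give the later proposition a name whose meaning does not depend on the context. We will see that axioms of bounded depth cannot replace this step.

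\section{A logical theory for schemata}\label{sec:theory}

\subsection{Languages}

\begin{definition}[Schemata and formulas]
Fix disjoint countably infinite sets of \textbf{atoms} $p,q,r,\dots$ and \textbf{letters} $x,y,z,\dots$. \textbf{Schemata} are given by
\[\phi::=p\mid x\mid\bot\mid\neg\phi\mid(\phi\land\phi)\mid[\phi]\phi.\]
A \textbf{formula} is a schema without letters. A \textbf{pure} schema is one without atoms. $\PL$ is the set of formulas without conditionals. A \textbf{substitution} sends atoms to members of $\PL$ and letters to arbitrary schemata.
\end{definition}

Ju's language consists of the formulas all of whose antecedents are in $\PL$. We use $\top:=\neg\bot$, the other usual connectives, and
\[\langle\phi\rangle\psi:=\neg[\phi]\neg\psi,\qquad \Box\phi:=[\top]\phi,\qquad \E\phi:=\neg[\phi]\bot,\qquad \A\phi:=[\neg\phi]\bot.\]
The \emph{depth} of a schema is its greatest nesting of conditionals, in antecedents or consequents.

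\subsection{Semantic settings}

A \emph{model} is a pair $(W,V)$, where $W\neq\emptyset$ and $V(p)\subseteq W$ for every atom $p$. In \cite[Section 3.5]{Ju}, a \emph{context} is a sequence $(D_0,\dots,D_n)$ of subsets of $W$. Its expected states form the last nonempty set among $D_0,\ D_0\cap D_1,\dots$, and there are none if $D_0=\emptyset$. Updating with $X$ gives $(X,D_0,\dots,D_n)$. It is convenient to describe this in terms of orders.

\begin{definition}[Rankings and their update]
A \textbf{ranking} $R$ on $W$ is a total preorder with finitely many equivalence classes, called \textbf{levels}. We write $u<v$ if $u$ is strictly earlier than $v$, and $u\sim v$ if they are tied. The set of earliest members of $X$ is $\min_RX$, and the first level is $\min R$.

The \textbf{update} $R^X$ orders $X$ as $R$ does and puts the remaining states, if any, into one last level. We write $R^{XY}$ for $(R^X)^Y$, and so on.
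\end{definition}

A context induces a ranking $R$: the longer the initial segment of defaults that a state satisfies, the earlier the state is. Every ranking arises in this way. The context updated with $X$ induces $R^X$, and its expected states are $\min_RX$. Hence only the induced ranking matters for truth.

Note that $R^W=R$, and that $\min R^X=\min_RX$ for $X\ne\emptyset$. By induction on $n$ we also have:
\begin{quote}
$(\dagger)$ In $R^{X_1\dots X_n}$, the states of $X_1\cap\dots\cap X_n$ are ordered as in $R$, and they strictly precede all other states.
\end{quote}

\subsection{Semantics}

\begin{definition}[Extensions and validity]\label{def:sem}
The extension $|\phi|_R$ of a formula in a model $(W,V)$ is defined by $|p|_R=V(p)$, the Boolean clauses, and
\[|[\phi]\psi|_R=\begin{cases}W&\text{if }\min_RX\subseteq|\psi|_{R^X},\text{ where }X=|\phi|_R,\\ \emptyset&\text{otherwise.}\end{cases}\]
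A formula is \textbf{valid} if its extension is $W$ in every model and at every ranking. A schema is \textbf{valid} if every formula obtained from it by substitution is valid.
\end{definition}

This is Ju's truth condition, applied to all antecedents. The formulas $\E\phi$, $\A\phi$ and $\Box\phi$ say that $|\phi|_R$ is nonempty, equals $W$, and includes $\min R$, respectively. Extensions of members of $\PL$ do not depend on $R$, so the two notions of validity agree on formulas. The valid pure schemata form the substitution core.

\subsection{An equivalent semantics}

\begin{definition}[Flexible models]
A \textbf{flexible model} is a model together with a set $V(x,R)\subseteq W$ for every letter $x$ and ranking $R$. Extensions of schemata are given by Definition~\ref{def:sem} and $|x|_R=V(x,R)$.
\end{definition}

\begin{theorem}\label{thm:flex}
For a schema $\phi$ with $n$ occurrences of conditionals, the following are equivalent:
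\begin{enumerate}
\item $\phi$ is valid.
\item $\phi$ is true at all states and rankings of all flexible models.
\item $\phi$ is true at all states and rankings of all flexible models with at most $3n+1$ states.
\end{enumerate}
\end{theorem}

\noindent We prove this in Section~\ref{app:flex}.

\begin{theorem}\label{thm:conp}
Validity is coNP-complete for schemata, for pure schemata and for formulas.
\end{theorem}

\begin{proof}
Each problem contains the propositional tautology problem. To refute $\phi$, guess at most $3n+1$ states, a ranking, and the values of the atoms of $\phi$. The evaluation of $\phi$ visits at most $n+1$ rankings, since extensions are computed for all states at once. Guess the values of the letters of $\phi$ whenever a ranking is visited for the first time. This takes polynomial time, and it is correct by Theorem~\ref{thm:flex}.
\end{proof}

\subsection{Axiomatization}

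The \emph{ordinary rules} are modus ponens, substitution, replacement of provable equivalents, and necessitation: from $\phi$, infer $[\psi]\phi$ and $\A\phi$. Recall that only members of $\PL$ may be substituted for $p,q,r$.

\begin{definition}[The systems $\sU$, $\sF$ and $\sS$]
The system $\sU$ has the ordinary rules and these axioms:
\begin{itemize}
\item[U1] A finite set of axioms for classical propositional logic, written with letters
\item[U2] $[x](y\to z)\to([x]y\to[x]z)$
\item[U3] $\A(x\to y)\to(\A x\to\A y)$
\item[U4] $\A x\to(x\land\Box x)$
\item[U5] $\A[x]y\lor\A\neg[x]y$
\item[U6] $\A(x\leftrightarrow y)\to([x]z\leftrightarrow[y]z)$
\item[U7] $[x]y\leftrightarrow[x]\Box y$
\item[U8] $[x][y]z\lor[x]\neg[y]z$
\end{itemize}
The system $\sF$ adds to $\sU$:
\begin{itemize}
\item[F1] $[p]p$
\item[F2] $\langle p\rangle q\to([p\land q]r\leftrightarrow[p](q\to r))$
\item[F3] $\E(p\land q)\to([p][q]r\leftrightarrow[p\land q]r)$
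\item[F4] $(\E p\land\neg\E(p\land q))\to([p][q]r\leftrightarrow\A(q\to r))$
\end{itemize}
The system $\sS$ adds to $\sF$:
\begin{itemize}
\item[S1] $[p][p]x\leftrightarrow[p]x$
\item[S2] $\E(p\land q)\to([p][q]x\leftrightarrow[p\land q][q]x)$
\item[S3] $(\E p\land\E q\land\neg\E(q\land r))\to([p][q][r]x\leftrightarrow[\neg r][r]x)$
\end{itemize}
It also has the \textbf{naming rule}:
\[\text{from}\quad\bigl([\alpha_1]\cdots[\alpha_n]\A(p\leftrightarrow\phi)\bigr)\to\psi,\quad\text{infer}\quad\psi.\]
Here $\alpha_1,\dots,\alpha_n\in\PL$, and the atom $p$ occurs in none of $\alpha_1,\dots,\alpha_n,\phi,\psi$. We call $n\geq0$ the \textbf{prefix length}.
\end{definition}

\begin{theorem}\label{thm:main}
All theorems of $\sS$ are valid. Conversely:
\begin{enumerate}
\item Every valid formula is derivable in $\sF$.
\item Every valid pure schema is derivable in $\sU$.
\item Every valid schema is derivable in $\sS$.
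\end{enumerate}
\end{theorem}

\noindent The proof occupies Section~\ref{app:main}.

\subsection{Limits of axiomatization}

For $d\geq1$, put $\xi_d:=x\land q_0\land\dots\land q_{d-1}$ and
\[\tau_d:=[\neg q_0][q_0][q_1]\cdots[q_{d-1}]\bigl([\xi_d]p\to\A(\xi_d\to p)\bigr).\]
This schema expresses the persistence of ties described in Section~\ref{sec:approach}.

\begin{theorem}\label{thm:limit}
For every $d\geq 1$, the schema $\tau_d$ is valid. It is not derivable from the set of all valid schemata of depth at most $d$ by the ordinary rules and the naming rule with prefix length at most $d$.
\end{theorem}

\noindent The proof is in Section~\ref{app:limit}. In particular, no finite set of axioms generates exactly the valid schemata by the ordinary rules, and the prefix length in $\sS$ cannot be bounded. The theorem also shows that completeness for schemata is strictly stronger than completeness for formulas: $\sF$ derives every formula that is an instance of $\tau_2$, but it does not derive $\tau_2$.

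\section{Comparisons}\label{sec:comp}

\subsection{Comparisons to Ju's system}

Our axioms F3 and F4 come from Axiom 2(c) of \cite{Ju}, and U8 corresponds to its Axiom 2(b). The completeness argument there identifies the flat validities with those of Lewis's logic $\mathsf V$ \cite{Lewis}. But in $\mathsf V$ a state may have no accessible states, whereas here the present state is always possible. This makes Theorem 4 of \cite{Ju} fail.

\begin{fact}\label{fact:ju}
The valid formula $p\to\langle p\rangle\top$ is not derivable in $\conwon$.
\end{fact}

\begin{proof}
Take the Boolean valuation that makes all atoms and all conditionals true, and consider \cite[Definition 14]{Ju}. Both sides of Axioms 2(a) and 2(b) are true. In 2(c) and 2(d), the left side is a conditional, and the right side is an implication with the false antecedent $\langle\alpha\rangle\top$. Each of 3(a)--3(e) is a conditional or an implication whose consequent is a conditional. Modus ponens preserves truth, and the other two rules yield equivalences between conditionals. So all theorems are true, while $p\to\langle p\rangle\top$ is false.
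\end{proof}

Ju also defines contexts as partially ordered sets of defaults, where updating with a default already present moves it to the top \cite[Definitions 3--6]{Ju}. This can change the levels of other defaults, so that semantics is not equivalent to the one with sequences. For example, let $W=\{1,2,3\}$, let the defaults be $W,\{1\},\{2\}$, and let $W\succ\{2\}$ be the only priority. Updating with $\{1,2\}$ or with $\{1,3\}$ gives the expected set $\{1\}$, but updating with their union gives $W$. Thus Ju's Axiom 3(d), $([\alpha]\gamma\land[\beta]\gamma)\to[\alpha\lor\beta]\gamma$, fails there. Our results concern the semantics with sequences.

\subsection{Comparisons to logics of belief revision and conditionals}

The operation $R\mapsto R^X$ is known as very radical revision \cite{Rott,Lib}. It is a relative of Segerberg's irrevocable revision \cite{Seg}. Liberatore \cite{Lib} determines the complexity of inference from a given sequence of propositional revisions, which is a different problem from validity.

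Van Benthem \cite{vB07} axiomatizes several revision policies by reduction axioms. Holliday and Icard \cite{HI} do the same for Yalcin's conditional, with arbitrary antecedents. These are completeness theorems for formulas, and Item 1 of Theorem~\ref{thm:main} is a result of the same kind. Such reductions do not handle schemata, because they cannot move a letter out of the scope of an update.

Two ingredients of our proofs are standard. One is the recovery of a ranking from a choice function \cite{Arrow,LM}. The other is the selection of a few witnessing states \cite{Ladner,FH}.

\subsection{Comparisons to the uniform logic of public announcements}

The idea of letting the value of a variable change under update is taken from \cite{HHI12}, and Item 2 of Theorem~\ref{thm:main} is the analogue of the main result there. Item 3 also covers laws that are valid only because some of their variables are propositional. By Theorem~\ref{thm:limit}, the difference is substantial: each kind of variable alone permits a finite axiomatization by the ordinary rules, and the two together do not.

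Our naming rule follows the tradition of Gabbay's rule with a fresh atom \cite{Gabbay} and of Goldblatt's rules applied under prefixes \cite{Gold}.

\section{Looking backward and forward}\label{sec:end}

For contexts given by finite sequences of defaults, we have axiomatized the valid formulas, the substitution core and the valid schemata of conditional weak ontic necessity. None of them is computationally harder than propositional logic, but the last has no finite axiomatization by the ordinary rules.

Theorem~\ref{thm:limit} concerns the rules that it lists. We have not settled whether finitely many other rules without a freshness condition could replace naming. It also remains to study schemata in the presence of temporal operators.

\appendix
\section{Proofs}\label{sec:proofs}

Let $h:W\to U$ be onto and let $R$ be a ranking on $W$. The \emph{image} $hR$ is the ranking on $U$ that compares $u$ with $v$ as $R$ compares the earliest members of $h^{-1}u$ with those of $h^{-1}v$.

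\begin{lemma}\label{lem:image}
Images respect composition of maps. Moreover, $h(\min R)=\min hR$, and $h(R^{h^{-1}X})=(hR)^X$ for all $X\subseteq U$.
\end{lemma}

\begin{proof}
The first two claims hold because the earliest level meeting a union of fibres is the earliest of the levels meeting those fibres. For the third, the update preserves the order on the union of the fibres over $X$, and it puts all other fibres into the last level.
\end{proof}

\subsection{Proofs about the equivalent semantics}\label{app:flex}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
For a substitution $\sigma$ and a flexible model $M$, let $M^\sigma$ interpret $p$ by $|\sigma p|$ and interpret $x$ at $R$ by $|\sigma x|_R$. By induction, the extension of $\sigma\phi$ in $M$ equals that of $\phi$ in $M^\sigma$, at every ranking. This gives $2\Rightarrow1$.

$1\Rightarrow3$. Suppose that $\phi$ fails in a finite flexible model $(W,V)$. For each $w\in W$, take a different atom $c_w$ not in $\phi$, and reset its value to $\{w\}$. Then $\langle c_u\lor c_v\rangle c_u$ holds at $R$ exactly when $u$ is at least as early as $v$ in $R$. So for every $R$, some conjunction $\chi_R$ of such formulas and their negations holds at $R$ and at no other ranking. Let $\sigma$ fix the atoms, and put
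\[\sigma x=\bigvee_R\Bigl(\chi_R\land\bigvee_{w\in V(x,R)}c_w\Bigr).\]
Then $|\sigma x|_R=V(x,R)$ for every $R$. Hence the formula $\sigma\phi$ is not valid.

$3\Rightarrow2$. Suppose that $w\notin|\phi|_R$ in a flexible model. We assign rankings to occurrences in $\phi$. The whole schema gets $R$. The arguments of a Boolean connective and the antecedent of a conditional inherit the ranking of that occurrence. If a conditional gets $P$ and its antecedent has a nonempty extension $X$ at $P$, its consequent gets $P^X$. If $X=\emptyset$, nothing in the consequent gets a ranking. At most $n+1$ rankings are assigned.

Form a set $Z$ from the following states:
\begin{itemize}
\item the state $w$;
\item for each conditional with $P$ and $X\neq\emptyset$ as above, a member of $\min_PX$, chosen outside the extension of the consequent at $P^X$ if the conditional is false;
\item at most $n$ pairs of states, chosen so that distinct assigned rankings have distinct restrictions to $Z$.
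\end{itemize}
For the last item, keep adding a pair on which two rankings not yet distinguished disagree. Each addition splits a class of undistinguished rankings, so $n$ additions suffice. Thus $Z$ has at most $3n+1$ members.

Restrict the atoms to $Z$. For each assigned $P$, give $x$ the value $V(x,P)\cap Z$ at the restriction $P|Z$. This is well defined by the last item. In the situation of the second item, we have $(P^X)|Z=(P|Z)^{X\cap Z}$ and $\min_{P|Z}(X\cap Z)=Z\cap\min_PX$. By induction, using the chosen counterexamples for false conditionals, an occurrence of $\psi$ with ranking $P$ has the extension $|\psi|_P\cap Z$ at $P|Z$. So $\phi$ still fails at $w$.
\end{proof}

\subsection{Proofs about axiomatization}\label{app:main}

\subsubsection{Soundness}

By Theorem~\ref{thm:flex}, we may work with flexible models. Axioms U1--U4, U6 and F1 follow directly from the truth conditions. U5 and U8 hold because a conditional has extension $W$ or $\emptyset$. U7 holds because $\min R^X=\min_RX$ for nonempty $X$. F2 holds because $\min_R(X\cap Y)=Y\cap\min_RX$ whenever the right side is nonempty. F3 and F4 follow from
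\begin{equation}\label{eq:min}
\min\nolimits_{R^X}Y=\begin{cases}\min_R(X\cap Y)&\text{if }X\cap Y\neq\emptyset,\\ Y&\text{otherwise.}\end{cases}
\end{equation}
Write $\overline Z$ for $W\setminus Z$. For nonempty $X,Y,Z$, we have
\begin{equation}\label{eq:id}
R^{XX}=R^X,\qquad R^{XY}=R^{(X\cap Y)Y}\ \text{ if }X\cap Y\neq\emptyset,\qquad R^{XYZ}=R^{\overline ZZ}\ \text{ if }Y\cap Z=\emptyset.
\end{equation}
In the second identity, both sides list $X\cap Y$ in its old order, then $Y\setminus X$, then $\overline Y$. In the third, both sides have the two levels $Z$ and $\overline Z$. These identities give S1--S3. The remaining cases are $V(p)=\emptyset$ in S1 and $V(r)=\emptyset$ in S3, where both sides of the equivalence are true.

The ordinary rules preserve truth everywhere in all flexible models. For naming, suppose that $\psi$ fails at $R$ and $w$. Reset $V(p)$ to the extension of $\phi$ at $R^{|\alpha_1|\dots|\alpha_n|}$. This affects no schema without $p$, and it makes $[\alpha_1]\cdots[\alpha_n]\A(p\leftrightarrow\phi)$ true at $R$. So the premise fails.

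\subsubsection{Theories}

Fix one of the three systems. A set of schemata is \emph{consistent} if no finite conjunction of its members has a derivable negation. The \emph{theory} of a maximal consistent set consists of the Boolean combinations of conditionals that belong to it. A theory is determined by its conditionals.

By U2, U3 and necessitation, $\A$ and all the operators $[\phi]$ are normal modalities. Let $T$ be a theory with $\E\phi\in T$. Then $\{\psi:[\phi]\psi\in T\}$ is consistent, and by U8 it contains every conditional or its negation. So all its maximal consistent extensions have the same theory, which we call $T^\phi$. For every conditional $\chi$ and every schema $\psi$,
\begin{equation}\label{eq:step}
[\phi]\chi\in T\iff\chi\in T^\phi,\qquad\quad[\phi]\psi\in T\iff\Box\psi\in T^\phi.
\end{equation}
The second equivalence follows from the first by U7.

Fix a finite nonempty set $Q$ of atoms or letters. A \emph{description} is a conjunction that contains, in a fixed order, each member of $Q$ or its negation. Let $W_T$ be the set of descriptions $\delta$ with $\E\delta\in T$, and let $B_T$ be the set of those with $\neg\Box\neg\delta\in T$. We say that $\phi$ \emph{denotes} $X\subseteq W_T$ in $T$ if $\A(\phi\leftrightarrow\bigvee X)\in T$.

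\begin{lemma}\label{lem:den}
Let $T$ be the theory of a maximal consistent set $\Gamma$.
\begin{enumerate}
\item $\emptyset\neq B_T\subseteq W_T$, and every schema denotes at most one set.
\item A member of $Q$ denotes the set of descriptions in $W_T$ that affirm it. Denotation respects the Boolean operations. A conditional denotes $W_T$ if it is in $T$, and $\emptyset$ otherwise.
\item Let $\phi$ denote $X$. Then $\E\phi\in T$ iff $X\neq\emptyset$; $\A\phi\in T$ iff $X=W_T$; and $\Box\phi\in T$ iff $B_T\subseteq X$. If $\phi\in\Gamma$, then $X\neq\emptyset$.
\item If $\phi$ denotes $X\neq\emptyset$, then $T^\phi$ depends only on $T$ and $X$. Writing it as $T^X$, we have $T^{W_T}=T$.
\item If $\phi$ denotes $\emptyset$, then $[\phi]\psi\in T$. If $\phi$ denotes $X\neq\emptyset$ in $T$ and $\psi$ denotes $Y$ in $T^X$, then $[\phi]\psi\in T$ iff $B_{T^X}\subseteq Y$.
\end{enumerate}
\end{lemma}

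\begin{proof}
By replacement, $\E\phi\leftrightarrow\neg\A\neg\phi$ is derivable. Let $\beta$ be a Boolean combination of members of $Q$. It is equivalent to the conjunction of the negations of the descriptions that refute it. By normality, $\A\beta\in T$ iff every member of $W_T$ implies $\beta$, and $\Box\beta\in T$ iff every member of $B_T$ implies $\beta$.

U4 gives $B_T\subseteq W_T$. It also gives $\neg\A\bot$, which is $\neg\Box\bot$, so $B_T\neq\emptyset$. By U4 and U5, a conditional $\chi$ satisfies $\A\chi\in T$ if $\chi\in T$, and $\A\neg\chi\in T$ otherwise. Items 1--3 now follow by normality and U4. The last claim of Item 3 uses $\phi\to\E\phi$, a consequence of U4.

The first claim of Item 4 is U6. By the preceding paragraph and U4, $\chi\in T$ iff $\Box\chi\in T$ for conditionals $\chi$. So $T^\top=T$, and $\top$ denotes $W_T$. For Item 5, if $\phi$ denotes $\emptyset$, then $[\phi]\bot\in T$, and so $[\phi]\psi\in T$. The rest follows from \eqref{eq:step} and Item 3.
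\end{proof}

By Theorem~\ref{thm:flex}, each item of Theorem~\ref{thm:main} will follow once we satisfy every consistent schema of the relevant kind in a flexible model.

\subsubsection{Completeness for formulas}

\begin{lemma}\label{lem:rank}
Let the system be $\sF$ or $\sS$, and let $Q$ consist of atoms. For every theory $T$, there is a unique ranking $R_T$ on $W_T$ such that, for all $\alpha,\beta\in\PL$ over $Q$,
\[[\alpha]\beta\in T\iff\min\nolimits_{R_T}|\alpha|\subseteq|\beta|,\]
where $|\alpha|$ is the set that $\alpha$ denotes in $T$. Moreover, $B_T=\min R_T$. For nonempty $X\subseteq W_T$, we have $W_{T^X}=W_T$ and $R_{T^X}=(R_T)^X$.
\end{lemma}

\begin{proof}
For $X\subseteq W_T$, let $f(X)$ be the set of descriptions $\delta$ with $\langle\bigvee X\rangle\delta\in T$. By U6 and normality, $[\alpha]\beta\in T$ iff every member of $f(|\alpha|)$ implies $\beta$. By F1, $f(X)\subseteq X$. By Lemma~\ref{lem:den}(3), $f(X)\neq\emptyset$ if $X\neq\emptyset$. By F2, if $Y\subseteq X$ meets $f(X)$, then $f(Y)=f(X)\cap Y$.

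Define levels $L_i=f(W_T\setminus\bigcup_{j<i}L_j)$ until $W_T$ is exhausted. If $L_i$ is the first level that meets $Y$, then $f(Y)=L_i\cap Y$. This gives $R_T$. It is unique because a ranking is determined by the minima of pairs. Taking $\alpha=\top$ gives $B_T=\min R_T$.

By F3, F4, \eqref{eq:min} and \eqref{eq:step}, we have $[\alpha]\beta\in T^X$ iff $\min_{(R_T)^X}|\alpha|\subseteq|\beta|$, with denotations still taken in $T$. Taking a description for $\alpha$ and $\bot$ for $\beta$ gives $W_{T^X}=W_T$. Uniqueness then gives $R_{T^X}=(R_T)^X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\phi$ be an $\sF$-consistent formula over a finite nonempty set $Q$ of atoms. Let $T_0$ be the theory of a maximal consistent set containing $\phi$. Put $W=W_{T_0}$, and interpret each atom in $Q$ by its denotation.

We claim that every formula $\psi$ over $Q$ denotes $|\psi|_{R_T}$ in every theory $T$ with $W_T=W$. We use induction on $\psi$. The atomic and Boolean cases are Lemma~\ref{lem:den}(2). Consider $[\theta]\eta$, and put $X=|\theta|_{R_T}$. If $X=\emptyset$, the conditional is true and belongs to $T$. Otherwise, by the induction hypothesis and Lemmas~\ref{lem:den}(5) and~\ref{lem:rank}, it belongs to $T$ iff $\min(R_T)^X\subseteq|\eta|_{(R_T)^X}$. This is its truth condition, and the claim follows by Lemma~\ref{lem:den}(2).

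By Lemma~\ref{lem:den}(3), $\phi$ has a nonempty extension at $R_{T_0}$.
\end{proof}

\subsubsection{Completeness for pure schemata}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $\phi$ be a $\sU$-consistent pure schema of depth $d$ over a finite nonempty set $Q$ of letters. By Lemma~\ref{lem:den}(2), every pure schema over $Q$ denotes a set in every theory.

We build a finite tree of sequences $s$, each with a theory $T_s$. Write $W_s$ and $B_s$ for $W_{T_s}$ and $B_{T_s}$. The empty sequence $\varepsilon$ has the theory of a maximal consistent set containing $\phi$. A node $s$ of length less than $d$ has a child $sX$ for each nonempty proper subset $X$ of $W_s$, with $T_{sX}=(T_s)^X$. Add one further index $o$, with $W_o=\{0,1\}$ and $B_o=\{0\}$.

Let $W$ be the product of all the sets $W_i$, with projections $h_i$. Let $R_\varepsilon$ rank $w$ by the number of indices $i$ with $w_i\notin B_i$, smaller numbers first. Put $R_{sX}=(R_s)^{h_s^{-1}X}$.

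Firstly, $h_s(\min R_s)=B_s$. Indeed, the intersection of the sets used in the updates leading to $R_s$ is a nonempty product. It restricts only the coordinates at proper ancestors of $s$. By $(\dagger)$, $\min R_s$ consists of its $R_\varepsilon$-earliest members. These are found coordinate by coordinate, and the factor at $s$ is $B_s$.

Secondly, the rankings $R_s$ are pairwise distinct. The last level of $R_{sX}$ is $\{w:w_s\notin X\}$. Membership in it depends on the coordinate $s$ and on no other, so it determines $s$ and $X$. Membership in the last level of $R_\varepsilon$ depends on the coordinate $o$.

We may therefore put $V(x,R_s)=h_s^{-1}Y$, where $x\in Q$ denotes $Y$ in $T_s$. Other values are arbitrary. We claim that $|\psi|_{R_s}=h_s^{-1}Y$ whenever a pure schema $\psi$ over $Q$ denotes $Y$ in $T_s$ and the length of $s$ plus the depth of $\psi$ is at most $d$.

Only the inductive step for $[\theta]\eta$ needs comment. Let $\theta$ denote $X$ in $T_s$. If $X=\emptyset$, the conditional is true and belongs to $T_s$. Otherwise, put $t=s$ if $X=W_s$, and $t=sX$ if not. In both cases $T_t=(T_s)^X$ and $R_t=(R_s)^{h_s^{-1}X}$. Let $\eta$ denote $Z$ in $T_t$. The conditional is true iff $\min R_t\subseteq h_t^{-1}Z$, iff $B_t\subseteq Z$, iff it belongs to $T_s$.

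By the claim and Lemma~\ref{lem:den}(3), $|\phi|_{R_\varepsilon}\neq\emptyset$.
\end{proof}

\subsubsection{Completeness for all schemata}

Now let the system be $\sS$, and let $Q$ consist of atoms. Fix a theory $T$, and put $W=W_T$ and $R=R_T$. Below, $s$ ranges over finite sequences $X_1\dots X_n$ of nonempty subsets of $W$. By Lemma~\ref{lem:rank}, the iterated update $T^s$ is defined, and its ranking is $R^s$. The \emph{trace} of $s$ is the chain
\[\{Y_1,\dots,Y_n,W\},\qquad\text{where }Y_i=X_i\cap\dots\cap X_n.\]
It may contain $\emptyset$.

\begin{lemma}\label{lem:trace}
The trace of $s$ determines $T^s$.
\end{lemma}

\begin{proof}
In S1--S3, substitute disjunctions of descriptions for the atoms and a conditional for $x$. By \eqref{eq:step}, the identities \eqref{eq:id} then hold with any iterated update of $T$ in place of $R$. So we can apply them anywhere inside $s$ without changing $T^s$. By Lemma~\ref{lem:den}(4), we can also insert or delete $W$. Let $t$ list the nonempty members of the trace in strictly increasing order.

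Working from right to left, use the second identity to replace $X_i$ by $Y_i$ as long as $Y_i\neq\emptyset$. If the trace does not contain $\emptyset$, this gives $Y_1\dots Y_n$. Appending $W$ and deleting repetitions gives $T^s=T^t$.

Otherwise, let $j$ be greatest with $Y_j=\emptyset$. Then $j<n$, and $Z=Y_{j+1}$ is the first entry of $t$. We have reached $X_1\dots X_jY_{j+1}\dots Y_n$, where $X_j\cap Z=\emptyset$. Put $W$ in front. Repeated use of the third identity turns $WX_1\dots X_jZ$ into $\overline ZZ$. Hence $T^s=T^{\overline Zt}$.
\end{proof}

Different traces can still yield the same ranking $R^s$. We remove these coincidences by doubling the states. For $X\subseteq W$, put $X'=X\times\{0,1\}$. Let $P$ be the ranking on $W'$ that orders $W\times\{0\}$ as $R$ orders $W$ and has $W\times\{1\}$ as its last level. Put $P_s=P^{X_1'\dots X_n'}$.

\begin{lemma}\label{lem:double}
The ranking $P_s$ determines $T^s$. Moreover, for $Y\subseteq W$, we have $\min P_s\subseteq Y'$ iff $B_{T^s}\subseteq Y$.
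\end{lemma}

\begin{proof}
Call a nonempty union of initial levels a \emph{sphere}. After an update with $X$, the spheres are the whole domain and the nonempty intersections of $X$ with the old spheres. Let $I$ be the least member of the trace of $s$. By induction, the spheres of $P_s$ are the nonempty sets of the following two kinds:
\begin{itemize}
\item $Y'$, where $Y$ is in the trace;
\item $(I\cap S)\times\{0\}$, where $S$ is a sphere of $R$.
\end{itemize}
The spheres of the first kind are exactly those that meet $W\times\{1\}$. A sphere of the second kind exists iff $I\neq\emptyset$. So $P_s$ determines the trace, and Lemma~\ref{lem:trace} applies.

By Lemma~\ref{lem:image}, the projection onto $W$ takes $P_s$ to $R^s$. It therefore takes $\min P_s$ onto $\min R^s=B_{T^s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $\phi$ be $\sS$-consistent. Give each occurrence $o$ of a subschema $\phi_o$ in $\phi$ its own fresh atom $q_o$, called its \emph{name}. Consider the conditionals that contain $o$ in their consequent, from the outermost inward. The names $r_1,\dots,r_k$ of their antecedents form the \emph{address} of $o$. Put
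\[\nu_o=[r_1]\cdots[r_k]\A(q_o\leftrightarrow\phi_o).\]
Conjoin the schemata $\nu_o$ to $\phi$ one at a time, in order of nondecreasing address length. Every name in an address belongs to an occurrence with a strictly shorter address. So when $\nu_o$ is added, $q_o$ occurs neither in the conjunction $\kappa$ formed so far, nor in the address of $o$, nor in $\phi_o$. If $\kappa\land\nu_o$ were inconsistent, then $\nu_o\to\neg\kappa$ would be derivable, and naming would give $\neg\kappa$. Hence the whole conjunction is consistent.

Let $Q$ be its set of atoms, and let $T$ be the theory of a maximal consistent set containing it. Define a flexible model on $W'$ as follows. If $q\in Q$ denotes $X$ in $T$, put $V(q)=X'$. Note that $q$ denotes the same set in every $T^s$. If a letter $x$ denotes $X$ in $T^s$, put $V(x,P_s)=X'$. This is well defined by Lemma~\ref{lem:double}. All remaining values are empty.

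Call $o$ \emph{live} if all names in its address denote nonempty sets, and let $s(o)$ be the sequence of those sets. Applying \eqref{eq:step} repeatedly to $\nu_o$ gives $\A(q_o\leftrightarrow\phi_o)\in T^{s(o)}$. So in $T^{s(o)}$ the schema $\phi_o$ denotes the same set $X_o$ as $q_o$. We claim that
\[|\phi_o|_{P_{s(o)}}=X_o'\qquad\text{for every live }o.\]

We use induction on $\phi_o$. For atoms and letters, this is the definition of $V$. The Boolean cases follow from Lemma~\ref{lem:den}(2). Let $\phi_o=[\theta]\eta$ and $s=s(o)$. The occurrence of $\theta$ has the same address. It denotes a set $X$ in $T^s$, and $|\theta|_{P_s}=X'$. If $X=\emptyset$, the conditional is true and belongs to $T^s$. Otherwise, the occurrence of $\eta$ is live, with sequence $sX$. It denotes a set $Y$ in $T^{sX}$, and $|\eta|_{P_{sX}}=Y'$. By Lemmas~\ref{lem:den}(5) and~\ref{lem:double},
\[[\theta]\eta\in T^s\iff B_{T^{sX}}\subseteq Y\iff\min P_{sX}\subseteq Y'\iff[\theta]\eta\text{ is true at }P_s.\]
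This proves the claim. The whole schema $\phi$ is live, so $|\phi|_P\neq\emptyset$ by Lemma~\ref{lem:den}(3).
\end{proof}

\subsection{Proofs about the limits of axiomatization}\label{app:limit}

Fix $d\geq1$. We define a deviant semantics in which an extra state appears at certain rankings. For $d$ consecutive updates, that state can be imitated by ordinary states. After $d+1$ updates, it refutes $\tau_d$.

\subsubsection{A deviant semantics}

For $N\geq0$, let $W_N=\{a,b,e_1,\dots,e_d,a_1,\dots,a_N\}$. A ranking $R$ on $W_N$ is \emph{special} if $a,b\in\min R$ and $b<e_1<\dots<e_d$. If $R$ is special, obtain $\widehat R$ by inserting a new state $*$, as a level of its own, immediately after the first level. Otherwise, put $\widehat R=R$. Let $D_R$ be the domain of $\widehat R$. Let $\pi:D_R\to W_N$ send $*$ to $a$ and fix all other states. For nonempty $X\subseteq D_R$, put
\[R\circ X=\pi(\widehat R^{\,X}).\]
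Since $\pi\widehat R=R$, Lemma~\ref{lem:image} gives
\begin{equation}\label{eq:ord}
R\circ\pi^{-1}Z=R^Z\qquad\text{for nonempty }Z\subseteq W_N.
\end{equation}

\begin{definition}[Deviant values]
A \textbf{deviant valuation} on $W_N$ assigns sets $V(p)\subseteq W_N$ and $V(x,R)\subseteq D_R$. Values $\val\phi_R\subseteq D_R$ are defined by $\val p_R=\pi^{-1}V(p)$, by $\val x_R=V(x,R)$, by the Boolean clauses relative to $D_R$, and by the following clause, where $X=\val\phi_R$:
\[\val{[\phi]\psi}_R=\begin{cases}D_R&\text{if }X=\emptyset\text{ or }\min(R\circ X)\subseteq\val\psi_{R\circ X},\\ \emptyset&\text{otherwise.}\end{cases}\]
Let $L$ be the set of schemata $\phi$ with $\val\phi_R=D_R$ for all $N$, $V$ and $R$.
\end{definition}

The set $L$ is closed under the ordinary rules. For substitution, interpret each atom and letter by the values of its substitute, as in Section~\ref{app:flex}. This is possible because the value of a member of $\PL$ is $\pi^{-1}Z$ for a fixed $Z$. The other rules are immediate.

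\subsubsection{Two simulation lemmas}

Fix $N$, and put $N'=N+d+1$. Call the $d+1$ states of $W_{N'}\setminus W_N$ \emph{copies}. Let $\rho:W_{N'}\to W_N$ send the copies to $a$ and fix all other states. A ranking $R$ on $W_{N'}$ is \emph{regular} if $a\sim b$ in $\rho R$ implies $a\sim b$ in $R$.

A regular $R$ is special iff $\rho R$ is special. Indeed, if $R$ is special, then $a\in\min R$, so $\rho R$ is the restriction of $R$ to $W_N$. If $\rho R$ is special, then $b\in\min R$, so $a\in\min R$ by regularity, and $b,e_1,\dots,e_d$ have the same order in both rankings.

A \emph{spare} of a special $R$ is a copy $c$ such that $a<c$, and $c<u$ for all $u\in W_N$ with $a<u$. For regular $R$, define $h_R:D_R\to D_{\rho R}$ to agree with $\rho$, with the following provisions:
\begin{itemize}
\item If $R$ is special and has a spare, then $h_R$ sends the spare of least index to $*$, and it sends $*$ to $a$.
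\item If $R$ is special and has no spare, then $h_R(*)=*$.
\end{itemize}
In every case $h_R$ is onto, and
\begin{equation}\label{eq:h}
h_R\widehat R=\widehat{\rho R},\qquad\pi h_R=\rho\pi.
\end{equation}
For the first equation with $R$ special, note that $a$ is earliest in its fibre. Also, the unique preimage of $*$ lies strictly after the first level and strictly before all later members of $W_N$.

A \emph{successor} of a regular $R$ is a ranking $R\circ h_R^{-1}X$, where $\emptyset\neq X\subseteq D_{\rho R}$. Given a deviant valuation $V$ on $W_N$, define one on $W_{N'}$ by $V'(p)=\rho^{-1}V(p)$ and, for regular $R$, by $V'(x,R)=h_R^{-1}V(x,\rho R)$. At other rankings the letters have empty values. We write $\val\cdot'$ for values under $V'$.

\begin{lemma}\label{lem:sim}
Successors of regular rankings are regular. For every regular $R$ and every schema $\phi$, we have $\val\phi'_R=h_R^{-1}\val\phi_{\rho R}$.
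\end{lemma}

\begin{proof}
Let $Y=h_R^{-1}X$ and $R'=R\circ Y$. By \eqref{eq:h} and Lemma~\ref{lem:image},
\begin{equation}\label{eq:comm}
\rho R'=\rho\pi(\widehat R^{\,Y})=\pi h_R(\widehat R^{\,Y})=(\rho R)\circ X.
\end{equation}

Suppose that $a\sim b$ in $\rho R'$. Let $G=(\rho\pi)^{-1}a$. The earliest members of $G$ in $\widehat R^{\,Y}$ are tied with $b$. For regularity, it suffices to show that $a$ is also tied with $b$ in $\widehat R^{\,Y}$.

If $b\notin Y$, then $b$ lies in the last level, and hence so does all of $G$. Suppose that $b\in Y$. Then those earliest members belong to $Y$, and they are tied with $b$ in $\widehat R$ as well. There are two cases.
\begin{itemize}
\item $R$ is not special. Then $G$ is a fibre of $h_R$, so $G\subseteq Y$. Hence $a\sim b$ in $\rho R$, and so in $R$ by regularity.
\item $R$ is special. Then $a\sim b$ in $R$. Those earliest members lie in $\min R$, so $h_R$ sends them to $a$. Hence $a\in Y$.
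\end{itemize}
In both cases $a$ and $b$ belong to $Y$ and remain tied. So $R'$ is regular.

The second claim is proved by induction on $\phi$. For atoms, use $\pi h_R=\rho\pi$. Letters and Boolean connectives are immediate. For $[\theta]\eta$, put $X=\val\theta_{\rho R}$. Then $\val\theta'_R=h_R^{-1}X$, which is empty iff $X$ is. If it is nonempty, let $R'$ be the corresponding successor. By \eqref{eq:h} and Lemma~\ref{lem:image}, $h_{R'}(\min R')=\min\rho R'$. By the induction hypothesis, $\min R'\subseteq\val\eta'_{R'}$ iff $\min\rho R'\subseteq\val\eta_{\rho R'}$. Now apply \eqref{eq:comm}.
\end{proof}

Let $C$ be a ranking on $W_N$. Obtain $R_0$ by inserting the copies, as one new level, immediately after the level of $a$. Then $\rho R_0=C$, and $R_0$ is regular.

\begin{lemma}\label{lem:near}
Let $R_0,\dots,R_t$ be a sequence of successors, where $t\leq d$. Every set $h_{R_t}^{-1}X$ has the form $\pi^{-1}Z$ with $Z\subseteq W_{N'}$.
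\end{lemma}

\begin{proof}
We use induction on $t$. There is nothing to prove unless $R_t$ is special. In that case it suffices to find a spare, since then $h_{R_t}(*)=h_{R_t}(a)$.

By the induction hypothesis and \eqref{eq:ord}, $R_t=R_0^{Z_1\dots Z_t}$, where $\pi^{-1}Z_i$ is a union of fibres of $h_{R_{i-1}}$. A state omitted by some $Z_i$ is put into the last level, and each later update adds at most one level after it. So in $R_t$ it is followed by at most $t-1<d$ levels. As $R_t$ is special, $a$ is followed by at least $d$ levels. Hence $a$ belongs to every $Z_i$.

Each $h_{R_{i-1}}$ sends all copies but at most one to $a$. So each $Z_i$ omits at most one copy. There are $d+1$ copies, so some copy $c$ belongs to every $Z_i$. By $(\dagger)$, $a<c$ in $R_t$.

Let $u\in W_N$ satisfy $a<u$ in $R_t$. If some $Z_i$ omits $u$, then $c<u$ by $(\dagger)$. Otherwise $a<u$ in $R_0$, so $c<u$ in $R_0$, and hence in $R_t$. Thus $c$ is a spare.
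\end{proof}

\subsubsection{The underivability theorem}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{The schema $\tau_d$ is valid.} Take a flexible model. If one of $\neg q_0,q_0,\dots,q_{d-1}$ has an empty extension, then $\tau_d$ is true. Otherwise, the first update ties all $q_0$-states. By $(\dagger)$, the states satisfying $q_0\land\dots\land q_{d-1}$ are still tied after the next $d$ updates. At the resulting ranking, all $\xi_d$-states are therefore earliest among the $\xi_d$-states. So $[\xi_d]p$ implies $\A(\xi_d\to p)$ there.

\medskip
\emph{The set $L$ contains every valid schema of depth at most $d$.} Fix $N$, $V$ and $C$, and form $V'$ and $R_0$ as above. Deleting $*$ from the values of $V'$ gives a flexible model on $W_{N'}$. We claim that
\[\val\psi'_R=\pi^{-1}|\psi|_R\]
whenever $R$ is reached from $R_0$ in $t$ successor steps and $t$ plus the depth of $\psi$ is at most $d$.

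We use induction on $\psi$. For letters, the claim follows from Lemma~\ref{lem:near}. Atoms and Boolean connectives are immediate. For $[\theta]\eta$, we have $\val\theta'_R=\pi^{-1}Z$, where $Z=|\theta|_R$. If $Z=\emptyset$, the conditional is true in both semantics. Otherwise, the deviant update is $R^Z$ by \eqref{eq:ord}, and it is a successor of $R$ by Lemma~\ref{lem:sim}. So the induction hypothesis applies to $\eta$ at $R^Z$, and the two truth conditions agree.

Now let $\psi$ be valid and of depth at most $d$. By Theorem~\ref{thm:flex} and the claim, $\val\psi'_{R_0}=D_{R_0}$. Since $h_{R_0}$ is onto, Lemma~\ref{lem:sim} gives $\val\psi_C=D_C$.

\medskip
\emph{The set $L$ is closed under naming with prefix length $n\leq d$.} Suppose that the conclusion $\psi$ is not in $L$. Then $\val\psi_C\neq D_C$ for some $N$, $V$ and $C$. By Lemma~\ref{lem:sim}, $\val\psi'_{R_0}\neq D_{R_0}$. Put $\nu=[\alpha_1]\cdots[\alpha_n]\A(p\leftrightarrow\phi)$.

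If some $\alpha_i$ has an empty value, then $\nu$ is true at $R_0$. Otherwise, the updates with $\alpha_1,\dots,\alpha_n$ lead from $R_0$ to a ranking $R$ in $n$ successor steps. By Lemmas~\ref{lem:sim} and~\ref{lem:near}, $\val\phi'_R=\pi^{-1}Z$ for some $Z\subseteq W_{N'}$. Reset $V'(p)$ to $Z$. This changes no value of $\alpha_1,\dots,\alpha_n,\phi$ or $\psi$, and it makes $\nu$ true at $R_0$. In both cases, the premise $\nu\to\psi$ is not in $L$.

\medskip
\emph{The schema $\tau_d$ is not in $L$.} Take $N=0$, $V(p)=\{b\}$ and $V(q_i)=\{a,b,e_1,\dots,e_i\}$. By \eqref{eq:ord}, the updates with $\neg q_0,q_0,\dots,q_{d-1}$ lead from any ranking to the special ranking $R$ given by
\[a\sim b<e_1<\dots<e_d.\]
Put $V(x,R)=\{b,*\}$. Then $\val{\xi_d}_R=\{b,*\}$. The first level of $R\circ\{b,*\}$ is $\{b\}$, so $[\xi_d]p$ is true at $R$. But $*\notin\val p_R$, so $\A(\xi_d\to p)$ is false at $R$. All antecedents in the prefix of $\tau_d$ have nonempty values, so $\tau_d$ has the empty value.

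\medskip
Thus $L$ contains the permitted axioms, is closed under the permitted rules, and omits the valid schema $\tau_d$.
\end{proof}

\end{document}
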